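# The Approximability of Scheduling a Cascade under Full Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner presents an idea to $n$ areas, one at a time. An area follows the majority of earlier decisions if the margin has reached its threshold, and otherwise follows a random initial preference. Which order maximizes the expected number of adopters? Hajiaghayi, Mahini, and Sawant studied this question in the full propagation setting, where every area sees all earlier decisions. They solved special cases, but the complexity of finding the best order remained open.

We prove that the best non-adaptive strategy in this setting is NP-hard to approximate within any constant factor below $2$. This holds even when all initial acceptance probabilities lie in $\{0,\frac14,\frac38,\frac34\}$. We then give a polynomial-time $O(\log^2 n)$-approximation for arbitrary thresholds and probabilities. Its output is non-adaptive, its guarantee holds against the best adaptive strategy, and its ratio is constant whenever that strategy wins a constant fraction of the areas in expectation. Finally, for any fixed finite set of probabilities and arbitrary thresholds, we give a quasi-polynomial-time approximation scheme for the adaptive problem.

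## 1 Introduction

The first reactions to a new idea shape the later ones. Early acceptance can win over people who would have declined, and early rejection can drive away people who would have accepted. A planner who chooses where to present the idea first therefore has some control over the outcome.

We study this control in Arthur's model [2], in the heterogeneous form introduced by Hajiaghayi, Mahini, and Sawant [10]. A society has $n$ *areas*. Area $i$ has an *initial acceptance probability* $p_i$ and a positive integer *threshold* $c_i$. The pair $(p_i,c_i)$ is its *type*. The *lead* is the number of acceptances so far minus the number of rejections. When area $i$ is scheduled, it accepts if the lead is at least $c_i$ and rejects if the lead is at most $-c_i$. Otherwise it accepts with probability $p_i$, independently of the past. This is the *full propagation setting*, and all our results concern it.

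A *non-adaptive spreading strategy* is a permutation of the areas. An *adaptive* strategy chooses each area after seeing the earlier decisions. The *value* of a strategy is its expected number of adopters. We write $\mathrm{OPT}$ for the best non-adaptive value and $\mathrm{OPT}_a$ for the best adaptive value.

The main concern of [10] is the non-adaptive problem, and there are reasons to expect it to be easy. There is no network in which to encode a hard instance. The past acts on the future through a single integer, and the value of a given permutation can be computed in polynomial time. We show that the problem is nevertheless hard to approximate, and we give an approximation algorithm for it.

### 1.1 Related Work

Threshold cascades in a fully mixed population were studied by Granovetter [9]. Arthur [2] analyzed lock-in between competing products. Similar herding arises from inference [3, 4].

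Chierichetti, Kleinberg, and Panconesi [5] introduced the scheduling problem for identical agents on an arbitrary graph. They showed that a linear number of adopters is always attainable for fixed parameters, and that their algorithm's performance bounds are essentially the best possible unless $\mathrm P=\mathrm{NP}$. That hardness comes from the graph, since all orders of identical agents on a complete graph are equivalent. Martin, Schoenebeck, and Wellman [14] considered strategic agents. They also bounded non-adaptive adoption by $pn$ on every graph when all agents have the same $p<\frac12$.

The closest work is [10]. For full propagation, it gives a dynamic program that evaluates a given permutation, and it finds the optimal permutation when thresholds are i.i.d. It shows that the greedy order can be suboptimal, as can every order with a bounded number of switches between types. It also solves the adaptive problem in time $O(n^{t+1})$ for $t$ types. Its $\#P$-hardness theorem concerns *evaluating* a strategy on a general graph, so it does not address optimization under full propagation. We know of no earlier hardness result or nontrivial approximation guarantee for that problem with arbitrary types.

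Ordering questions also arise for sequential juries [1] and for stochastic function evaluation [15], with different dynamics. In influence maximization [13], the planner chooses seeds instead of an order. Our comparison of a fixed order with the adaptive optimum follows the viewpoint of Dean, Goemans, and Vondrák [6].

### 1.2 Our Results

Our main result is that heterogeneity alone makes the problem hard.

**Theorem 1.** *For every $\varepsilon>0$ there is $\alpha>0$ such that the following problem is NP-hard in the full propagation setting. Given a society with all $p_i\in\{0,\frac14,\frac38,\frac34\}$ and an integer $R\ge\alpha n$, distinguish $\mathrm{OPT}\ge(2-\varepsilon)R$ from $\mathrm{OPT}\le(1+\varepsilon)R$.*

Thus, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has a constant approximation ratio below $2$, or an additive error of $o(n)$.

The difficulty is that one order must serve two futures. After a lucky start, an area should come late enough for the lead to have passed its threshold. After an ordinary start, it should come before the lead has dropped too far. In our instances each future offers a reward worth $R$ in expectation, and collecting both requires a small vertex cover.

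On the positive side, we approximate the optimum without any restriction on types. Let $p_{\max}=\max_i p_i$, which we assume is positive.

**Theorem 2.** *In the full propagation setting with arbitrary types, a deterministic polynomial-time algorithm finds a non-adaptive strategy of value $\Omega(\mathrm{OPT}_a/\log^2\Lambda)$, where $\Lambda=2+np_{\max}/\mathrm{OPT}_a\le n+2$.*

In particular, the *adaptivity gap* $\mathrm{OPT}_a/\mathrm{OPT}$ is $O(\log^2n)$. Moreover, if an adaptive planner can win a constant fraction of the society in expectation, then so can an efficiently computable fixed order. Appendix A shows that the gap can be $\Omega(\sqrt{\log n})$, so a polylogarithmic loss against $\mathrm{OPT}_a$ is unavoidable.

Our last result shows that the obstacle in Theorem 1 is specific to fixed orders.

**Theorem 3.** *Fix a finite set $P\subset[0,1]$ of rationals. In the full propagation setting with all $p_i\in P$ and arbitrary thresholds, an adaptive strategy of value at least $(1-\varepsilon)\mathrm{OPT}_a$ can be computed in time $\exp(O(\varepsilon^{-2}\log^6n))$.*

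Here the number of types can be as large as $n$. For $P=\{0,\frac14,\frac38,\frac34\}$, the adaptive problem is therefore strictly easier to approximate than the non-adaptive one, unless NP has quasi-polynomial-time algorithms.

We do not determine whether $\mathrm{OPT}$ has a constant-factor approximation on all instances, or whether Theorem 3 extends to arbitrary probabilities.

## 2 Notation and Preliminaries

Probabilities are rational, and we may assume $c_i\le n$. Give each area an independent *preference* $\xi_i\in\{-1,1\}$ with $\Pr(\xi_i=1)=p_i$. Let $I_t$ be the lead after $t$ decisions. An area with threshold $c$ at position $t$ is *forced to accept* if $I_{t-1}\ge c$ and *forced to reject* if $I_{t-1}\le-c$. Otherwise it is *free* and follows its preference.

For a permutation, let $S_t$ be the sum of the first $t$ preferences. If none of the first $t$ areas is forced to reject, then $I_t\ge S_t$. If none is forced to accept, then $I_t\le S_t$. By induction on $t$, every decision is a non-decreasing function of the preferences. We use Hoeffding's maximal inequality [11]:
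$$\Pr\Big(\max_{t\le m}|S_t-\mathbb ES_t|\ge x\Big)\le2e^{-x^2/(2m)}.\tag{1}$$

We let adaptive strategies randomize, stop early, and see the preference of an area once it is scheduled. This does not change $\mathrm{OPT}_a$. Omitted areas can be appended at the end, and the future depends only on the lead and the remaining areas.

A strategy is *eager* if it obeys two rules.

- If some remaining area would be forced to accept, it schedules one of smallest threshold.
- Otherwise it either stops or schedules a free area with $p_i>0$. We call the latter step a *flip*.

**Lemma 1.** *Some optimal adaptive strategy is eager. When an eager strategy flips area $i$, fewer than $c_i$ areas have been forced to accept.*

The proof is in Appendix C.1. The next lemma is an adjacent-exchange argument of the kind used in [10].

**Lemma 2.** *Suppose an event on sequences of signs is preserved when an adjacent pair $(-1,1)$ is replaced by $(1,-1)$. Among all orders of a set of independent preferences, non-increasing order of $p_i$ maximizes its probability.*

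*Proof.* Exchanging adjacent probabilities $p<p'$ so that $p'$ comes first moves mass $p'-p$ from $(-1,1)$ to $(1,-1)$. Nothing else changes. ∎

## 3 Hardness Result

We reduce from Vertex Cover [12]. The input is a graph with vertices $1,\dots,N$ and edges $1,\dots,M$, with no isolated vertex, and an integer $1\le k\le N$. Let $g$ be a large even constant. In this section, $o(1)$ tends to $0$ as $g\to\infty$, uniformly in the graph and the strategy. Set
$$r=N+M,\qquad\mu=10^6gr^4,\qquad\delta=100r\mu,\qquad U=10r^2\delta,$$
$$h_e=(e+1)\delta,\qquad H=h_{M+2}.$$

### 3.1 The Construction

The *depth* of a permutation at time $t$ is the deterministic quantity $z(t)=-2\,\mathbb ES_t$. Areas with probabilities $\frac14$, $\frac38$ and $\frac34$ change the depth by $1$, $\frac12$ and $-1$, respectively.

We first define a template for the depth. It is a path $b(0)=0,b(1),\dots,b(T)$ made of *plus steps* $(+1)$ and *minus steps* $(-1)$.

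- The *prologue* has $g$ minus steps followed by $g+H$ plus steps. It ends at time $T_0=2g+H$.
- For $v=1,\dots,N$, *phase $v$* occupies positions $T_{v-1}+1,\dots,T_v$. Its *level* at time $t$ is $b(t)-(v-1)\delta$. The level goes from $H$ to $h_2$ by minus steps, and then to $H+\delta$ by plus steps.
- For each edge $e$ incident to $v$, we insert a *pause of $e$* when the descent in phase $v$ reaches level $h_{e+1}$. A pause is $U$ repetitions of a plus step followed by a minus step.

Phase $v$ has $\deg(v)U+M\delta$ minus steps and $\deg(v)U+(M+1)\delta$ plus steps. Put $T=T_N$. At most $2r^2\delta$ positions lie outside the pauses, so $T\le5rU=5000r^4\mu$.

Let $T_*=(h_1+\mu)/2$. The society contains the following areas.

| Name | Probability | Number and thresholds |
|---|---|---|
| starters | $1/4$ | one of threshold $t-1$ for each $g<t\le T_*$ |
| supporters | $3/4$ | one of threshold $t-1$ for each minus step $t>T_0$ |
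| tokens of vertex $v$ | $3/8$ | $2\delta$ of threshold $T_{v-1}$ |
| testers of class $e=1,\dots,M+2$ | $1/4$ | $a_e-a_{e-1}$ of threshold $(h_e+\mu)/2$ |
| boosters | $3/4$ | $g+2T+H+\mu$ of threshold $T$ |

Here $a_0=0$, $a_e=(2e-\frac32)U$ for $1\le e\le M$, and
$$a_{M+2}=T_0-T_*+2MU+N(M-1)\delta,\qquad a_{M+1}=a_{M+2}-(k+1)\delta.$$
The first four rows form the *core*, which has exactly $T-g$ areas. The whole table has $n_0=3T+H+\mu\le4T$ areas.

Finally we add two *pools* of areas with probability $0$. The first has $R=gn_0$ areas of threshold $T$. The second has $R'=\lceil(4/3)^gR\rceil$ areas of threshold $n_0+R$. For fixed $g$, the society has polynomial size and $R=\Omega(n)$.

Call an area at position $t$ *early* if its threshold is at least $t$. The probability $\omega$ that all $n$ areas accept is the product of $p_i$ over the early areas. Every threshold is at least $g$, so the first $g$ areas are early and $\omega\le(3/4)^g$.

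An area of the first pool accepts only if the lead reaches $T$. An area of the second pool accepts only if all areas outside that pool come first and accept, in which case everyone accepts. Thus every permutation has value at most
$$n_0+R\cdot\Pr(\text{the lead reaches }T)+R'\omega.\tag{2}$$

For a given permutation, let $\mathcal G$ be the event that all partial sums of the $n_0$ non-pool preferences, in scheduled order, differ from their means by less than $\mu/2$. By (1), $\Pr(\mathcal G)\ge1-2e^{-6g}$.

The idea of the reduction is as follows. Aiming for the second pool rules out all but a few early areas. Aiming for the first pool then requires almost every tester of class $e$ to be placed at depth at most about $h_e$. Using the tokens of $v$ at the start of phase $v$ lowers its pauses by $\delta$, which makes room for the testers of its edges. It also uses up about $\delta$ positions of low depth, and only $k$ such losses are affordable.

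### 3.2 From a Vertex Cover to a Strategy

**Lemma 3.** *If the graph has a vertex cover $C$ of size $k$, then $\mathrm{OPT}\ge(2-o(1))R$.*

*Proof.* Put boosters in the first $g$ positions. Put each starter and supporter at the position $t$ that defines it. Put the tokens of $v$ on the first $2\delta$ plus steps of phase $v$ if $v\in C$, and on the last $2\delta$ plus steps otherwise. Call the remaining plus steps *slots*. Their number is $a_{M+2}$, and we will fill them with the testers. After position $T$ come the other boosters, then the first pool, then the second pool.

In phase $v$, the depth equals the level minus half the number of tokens of $v$ used so far. Hence $z(t)\le H$ for $t\le n_0$, with $z(T)=H$ and $z(n_0)=-2T-\mu$.

The depth of a slot at position $t$ is $z(t-1)$. We assign each tester of class $e$ to a slot of depth at most $h_e$.

First give each slot of the prologue a tester of the smallest admissible class. This uses at most $2\delta$ testers of class $1$ and at most $\delta$ of each other class, so enough testers exist. None of them is early. Indeed, class $1$ has threshold $T_*$, and a tester of class $e\ge2$ is placed after time $h_{e-1}\ge(h_e+\mu)/2$.

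Next fill the slots of the phases in order of depth, using the remaining testers in order of class. To see that this works, we count slots.

- Let $e\le M$. Every slot in a pause of an edge $e'<e$ has depth at most $h_e$. So does every slot in the pause of $e$ at an endpoint in $C$. This gives at least $(2e-1)U-2N\delta\ge a_e$ slots.
- Slots of depth above $h_{M+1}$ occur only at the ends of phases $v\in C$, with at most $\delta$ in each. At least $k\delta$ testers of class $M+2$ remain for them.

All tester thresholds are at most $T_0$. Thus only the first $g$ areas of the permutation are early, and the second pool contributes $R'(3/4)^g\ge R$.

Suppose now that $\mathcal G$ holds and that one of the first $g$ preferences is $1$. This has probability $1-o(1)$. We check that $S_{t-1}>-c$ for each position $t\le n_0$, where $c$ is the threshold at that position.

- For $t\le g$ this is immediate.
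- For a starter, $S_{t-1}>-(t-1)$.
- For a tester of class $e$, $S_{t-1}>-(z(t-1)+\mu)/2\ge-(h_e+\mu)/2$.
- For any other area, $c\ge T_0>(H+\mu)/2$ and $z(t-1)\le H$.

By induction, none of these areas is forced to reject. Hence $I_{n_0}\ge S_{n_0}>T$, and the whole first pool accepts. ∎

### 3.3 From a Strategy to a Vertex Cover

Call a permutation *careful* if $\omega>(3/4)^{3g/2}$. A careful permutation has fewer than $3g/2$ early areas, and none of them is in a pool. Its first $T$ positions therefore contain no pool area and fewer than $3g/2$ boosters. It follows that fewer than $g/2$ core areas come after position $T$.

Fix a careful permutation. For $t\le T$, let $K(t)$, $Q(t)$ and $A(t)$ count the areas among the first $t$ with probabilities $\frac14$, $\frac38$ and $\frac34$, respectively. Let $m(t)$ count the minus steps of the template up to time $t$. Then
$$b(t)=t-2m(t),\qquad z(t)=K(t)+\tfrac12Q(t)-A(t)=t-2A(t)-\tfrac12Q(t).$$
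In the prologue, every area with probability other than $\frac14$ is early. Hence
$$z(t)\ge t-3g\qquad(t\le T_0).\tag{3}$$
Counting the supporters and tokens that can appear without being early gives
$$A(t)\le m(t)+g/2\quad(T_0\le t\le T),\qquad Q(T_v)\le2v\delta+2g\quad(0\le v\le N).\tag{4}$$
In particular,
$$z(t)\ge b(t)-g-\tfrac12Q(t)\qquad(T_0\le t\le T).\tag{5}$$

A tester of class $e$ at position $t\le T$ is *timely* if $z(t-1)<h_e+2\mu$, and *late* otherwise. This depends only on the permutation.

**Lemma 4.** *If a careful permutation has fewer than $\delta/2$ late testers, then the graph has a vertex cover of size at most $k$.*

*Proof.* All but at most $0.6\delta$ testers are timely. In this proof we count only testers of classes $1,\dots,M+1$.

Suppose that $T_0\le s<t$ and position $t$ holds a timely tester. Then $z(t)\le h_{M+1}+2\mu+1$. We have $K(t)=z(t)+A(t)-\frac12Q(t)$ and $K(s)=s-A(s)-Q(s)$. Applying (4) to both gives
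$$K(t)-K(s)\le h_{M+1}+3\mu+m(t)-m(s)-b(s)+Q(s)-\tfrac12Q(t).\tag{6}$$

**Step 1: the budget.** Let $t_v$ be the position of the last timely tester in phase $v$, and put
$$y_v=\max\{0,\ \tfrac12Q(t_v)-(v-1)\delta\}.$$
Put $y_v=0$ if there is no such tester.

Apply (6) with $s=T_{v-1}$ and $t=t_v$. Here $b(s)=h_{M+1}+v\delta$. Also $Q(s)\le\min\{Q(t_v),\,2(v-1)\delta+2g\}$, which implies
$$Q(s)-\tfrac12Q(t_v)\le(v-1)\delta+2g-y_v.$$
So the number of timely testers in phase $v$ is at most
$$\deg(v)U+(M-1)\delta+4\mu-y_v.$$

Every tester in the first $T_*$ positions is early. By (3), the prologue therefore holds at most $T_0-T_*-\delta+4\mu$ timely testers. The total number of timely testers is at least $a_{M+1}-0.6\delta$. Comparing these counts yields
$$\sum_vy_v\le(k+0.6)\delta+4(N+1)\mu.\tag{7}$$

**Step 2: the edges.** Fix $e\le M$. We bound the number of timely testers of class at most $e$ outside the two pauses of $e$.

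- Any pause holds at most $U+r\delta$ timely testers. This follows from (6) with $s$ the start of the pause, since $b(s)\ge3\delta$ and $Q(s)-\frac12Q(t)\le N\delta+g$.
- In a pause of an edge $e'>e$, (4) and (5) give depth at least $h_{e'}-2g\ge h_e+2\mu$. No tester of class at most $e$ is timely there.
- At most $2r^2\delta$ positions lie outside the pauses.

The total is at most $(2e-2)U+4r^2\delta<a_e-0.6\delta$. Hence some timely tester of class at most $e$ lies in a pause of $e$, say at position $t$ of phase $v$. The vertex $v$ is an endpoint of $e$. By (5),
$$h_e+2\mu>h_{e+1}+(v-1)\delta-g-\tfrac12Q(t-1).$$
Since $t\le t_v$, this gives $y_v>\delta-3\mu$.

Thus $C=\{v:y_v>\delta-3\mu\}$ is a vertex cover. By (7),
$$|C|\delta\le(k+0.6)\delta+(7N+4)\mu<(k+1)\delta.\qquad∎$$

**Lemma 5.** *If a careful permutation has at least $\delta/2$ late testers, then the lead reaches $T$ with probability $o(1)$.*

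*Proof.* We first show that, with probability $1-o(1)$, we have $S_t<g$ for all $t\le T$. This is trivial for $t<g$. For $g\le t\le T_0$, (3) gives
$$\mathbb ES_t\le\min\{t/2,\ (3g-t)/2\}\le g-t/6.$$
By (1), the failure probability in this range is at most $\sum_{t\ge g}2e^{-t/72}=o(1)$. For $T_0\le t\le T$, (4) and (5) give $z(t)\ge2\delta-2g$, so $S_t<0$ on $\mathcal G$.

Assume that this event and $\mathcal G$ hold. Assume also that at least $\delta/10$ late testers have preference $1$, which has probability $1-o(1)$ by (1).

All thresholds are at least $g$. By induction, none of the first $T$ areas is forced to accept, and $I_t\le S_t<g$ for $t\le T$. A late tester of class $e$ at position $t$ faces the lead
$$I_{t-1}<-\tfrac12z(t-1)+\tfrac12\mu\le-(h_e+\mu)/2,$$
so it rejects. Consequently $I_T\le S_T-\delta/5$.

Now consider a time after $T$, and suppose the lead has stayed below $T$ before it. All pool areas scheduled so far have rejected, and no booster's decision has exceeded its preference. The core areas after position $T$ have exceeded their preferences by at most $g$ in total. So the lead is at most $S'-\delta/5+g$, where $S'$ is the sum of the preferences of the non-pool areas scheduled so far.

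The sum of all non-pool preferences has mean $T+\mu/2$. The unscheduled non-pool areas are boosters, whose preferences have positive mean, and fewer than $g/2$ core areas. Thus $\mathbb ES'\le T+\mu/2+g$. On $\mathcal G$, the lead is below $T+\mu+2g-\delta/5<T$. By induction it never reaches $T$. ∎

*Proof of Theorem 1.* If there is a vertex cover of size $k$, Lemma 3 gives $\mathrm{OPT}\ge(2-o(1))R$. Suppose there is none, and apply (2). A permutation that is not careful has value at most
$$R/g+R+R'(3/4)^{3g/2}=(1+o(1))R.$$
By Lemmas 4 and 5, a careful permutation has value at most
$$R/g+o(1)R+R'(3/4)^g=(1+o(1))R.$$
Choosing $g$ large in terms of $\varepsilon$ completes the proof. ∎

## 4 Non-adaptive Spreading Strategy with Arbitrary Types

We first bound the probability that an adaptive strategy reaches a given lead. We then show that a fixed order comes close to this bound. Finally, we account for the areas that accept freely.

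### 4.1 Reaching a Given Lead

Fix an integer $L\ge1$, and let $V$ be the set of areas. For $F\subseteq V$, write $F_{<\ell}=\{i\in F:c_i<\ell\}$ and $\xi(F)=\sum_{i\in F}\xi_i$. Define
$$\operatorname{need}(F)=\max_{1\le\ell\le L}\big(\ell-|V_{<\ell}\setminus F|\big).$$
Suppose that exactly $F$ has been scheduled and the lead is at least $\operatorname{need}(F)$. If the other areas follow in non-decreasing order of threshold, then by induction all of them with threshold at most $L$ accept. This is the chain reaction of Granovetter [9].

Let $D=\operatorname{need}(\emptyset)\ge1$, and call $F$ *spare* if $\operatorname{need}(F)=D$. Equivalently,
$$|F_{<\ell}|\le D-\ell+|V_{<\ell}|\qquad(1\le\ell\le L).$$
These are capacity constraints on a chain of sets, so the spare sets form a matroid. The capacity is zero at a level $\ell$ attaining $D$, and such a level has $\ell\ge D$. Hence every member of a spare set has threshold at least $D$.

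Let $B_L$ be the greedy basis. It is obtained by scanning the areas in non-increasing order of $p_i$, keeping an area whenever the set stays spare. Let $\rho_L$ be the probability that the partial sums of the preferences along $B_L$ ever reach $D$.

A *probing procedure* examines the preferences of distinct areas adaptively, possibly using private randomness. It *wins* if at some time the examined set $F$ has $\xi(F)\ge\operatorname{need}(F)$.

**Lemma 6.** *The largest winning probability of a probing procedure is $\rho_L$. In particular, $\rho_L$ is non-increasing in $L$. An eager strategy reaches lead $L$ with probability at most $\rho_L$.*

*Proof.* Examining $B_L$ in order wins with probability $\rho_L$.

For the upper bound, take any procedure. Maintain $F'\subseteq F$ by keeping each examined area if $F'$ stays spare. Then $F'$ is a maximal, and hence largest, spare subset of $F$. Deleting the $\operatorname{need}(F)-D$ areas of smallest threshold from $F$ leaves a spare set. So $|F\setminus F'|\le\operatorname{need}(F)-D$, and a win implies $\xi(F')\ge D$. Whether an area is kept is known before it is examined, and the other preferences can be simulated privately. We may therefore assume that the examined set is always spare.

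We claim that, for every matroid and every target sum, examining the greedy basis in order is optimal. We use induction on the rank. After a first element is examined, the greedy basis of the contracted matroid is an optimal continuation for either outcome. Thus some fixed ordering of some basis is optimal. By Lemma 2, we may sort it by non-increasing probability. Gale's theorem [8] says that the $j$th largest weight in any basis is at most the $j$th largest weight in the greedy basis. The claim follows.

Since $\operatorname{need}(F)$ is non-decreasing in $L$, the probability $\rho_L$ is non-increasing.

Finally, the flips of an eager strategy form a probing procedure. Suppose the lead reaches $L$, and let $F$ be the set of flipped areas at a time when their sum is largest. When the lead first equals $\ell\le L$, all areas forced to accept so far lie in $V_{<\ell}\setminus F$. Thus $\ell\le\xi(F)+|V_{<\ell}\setminus F|$ for every $\ell\le L$, and the procedure wins. ∎

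An adaptive planner can stop flipping as soon as the sum reaches $D$. A fixed order must choose that moment in advance, and it must also avoid forced rejections. The next lemma bounds the cost of both. Its proof is in Appendix C.2.

**Lemma 7.** *Let $S_j$ be the partial sums of independent preferences with $p_1\ge\dots\ge p_m$. Let $D\ge1$ be an integer, and suppose $\rho=\Pr(\max_jS_j\ge D)>0$. Then for some $k\le m$,*
$$\Pr\Big(S_k\ge D\ \text{ and }\ \min_{j\le k}S_j>-D\Big)=\Omega\!\left(\frac{\rho}{\log(2+p_1/\rho)}\right).$$

### 4.2 The Algorithm

Let $G_j=\{i:p_i<\frac12,\ 2^j\le c_i<2^{j+1}\}$, listed in non-increasing order of $p_i$. The algorithm tries each of the following initial segments.

1. Every prefix of $B_L$, for every $1\le L\le n$.
2. All areas with $p_i\ge\frac12$.
3. The first area of each nonempty $G_j$, in increasing order of $j$.
4. For every integer $0\le h\le\log_2n$, the sequence $A_h,A_{h+1},\dots$, where $A_j$ is the longest prefix of $G_j$ satisfying
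$$|A_j|\le2^{j+h}/32,\qquad\sum_{i\in A_j}(1-2p_i)\le2^j/4.\tag{8}$$

It completes each segment with the remaining areas in non-decreasing order of threshold. It evaluates the $O(n^2)$ resulting permutations in polynomial time, using the dynamic program of [10], and returns the best one. Let $\mathrm{ALG}$ be its value.

**Lemma 8.** *Let $n_L=|\{i:c_i\le L\}|$. If $\rho_L>0$, then*
$$n_L\rho_L=O\big(\log(2+p_{\max}/\rho_L)\big)\cdot\mathrm{ALG}.\tag{9}$$
*Moreover, each of the following is at most $2\,\mathrm{ALG}$, the last for every $h$:*
$$|\{i:p_i\ge\tfrac12\}|,\qquad\sum_{j:\,G_j\ne\emptyset}\ \max_{i\in G_j}p_i,\qquad\sum_{j\ge h}\sum_{i\in A_j}p_i.$$

*Proof.* Apply Lemma 7 to $B_L$ and use its prefix of length $k$. Every threshold in the prefix is at least $D$. On the event of that lemma, no area of the prefix is forced to reject, so $I_k\ge D$. More than half of the prefix accepts. Since the prefix is spare, all remaining areas of threshold at most $L$ accept too. There are then at least $n_L/2$ adopters, which proves (9).

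In segment 2, each area would accept with probability $\frac12$ if all preferences were fair, by symmetry. By monotonicity, it accepts with probability at least $\frac12$.

In segment 3, the area from $G_j$ has at most $j<2^j$ predecessors, so it is free.

In segment 4, at most $2^{j+h}/16$ areas are scheduled through the end of $A_j$. Their partial sums have means at least $-2^j/2$. By Kolmogorov's inequality, one of these sums reaches $-2^j$ with probability at most $2^{h-j}/4$. Summing over $j\ge h$ shows that, with probability at least $\frac12$, no area of the segment is forced to reject. Whether an area is forced to reject is independent of its own preference. So each area $i$ of the segment accepts with probability at least $p_i/2$. ∎

*Proof of Theorem 2.* Take an optimal eager strategy. By Lemma 6, the expected number of areas forced to accept is at most $\Sigma=\sum_i\rho_{c_i}$. The areas with $p_i\ge\frac12$ contribute at most $2\,\mathrm{ALG}$. It remains to bound the successful flips in the groups $G_j$.

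Fix a nonempty $G_j$. Let $c=2^j$, and let $L$ be the largest threshold in $G_j$. Let $Y$ be the running sum of flips in $G_j$, and let $Y'$ be the running sum of all other flips. Say that an *alarm* occurs when either sum reaches $2c$.

Each of the two sequences of flips is a probing procedure, and $\operatorname{need}(F)\le L<2c$ for every $F$. So an alarm has probability at most $2\rho_L$. The expected number of flips in $G_j$ after an alarm is therefore at most $2\sum_{i\in G_j}\rho_{c_i}$. Over all groups, this is at most $2\Sigma$.

For $i\in G_j$, let $f_i$ be the probability that $i$ is flipped while no alarm has yet occurred. Just before such a flip, the lead exceeds $-2c$ and $Y'<2c$. By Lemma 1, fewer than $2c$ areas have been forced to accept. Hence $Y>-6c$ at that moment, and the process $Y$ stopped at the alarm stays in $[-6c,2c]$.

Each such flip lowers $Y$ by $1-2p_i$ in expectation, and raises $(2c-Y)^2$ by at least $1$ in expectation. With sums over $G_j$, we obtain
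$$\sum f_i(1-2p_i)\le6\cdot2^j,\qquad\sum f_i\le\min\{64\cdot4^j,\ 6\cdot2^j+2\,\mathrm{OPT}_a\}.\tag{10}$$
The last bound combines the first with $\sum f_ip_i\le\mathrm{OPT}_a$.

Let $h\ge0$ be the largest integer with $4^h\le\mathrm{OPT}_a/200$, or $h=0$ if there is none. By (10), the groups with $j<h$ contribute at most $\mathrm{OPT}_a/9$ before their alarms.

For $j\ge h$, the bounds in (10) are at most a constant times the corresponding bounds in (8), because $\mathrm{OPT}_a\le800\cdot4^h$. We claim that
$$\sum_{i\in G_j}f_ip_i=O\Big(\sum_{i\in A_j}p_i+\max_{i\in G_j}p_i\Big).$$
This is clear if $A_j=G_j$. Otherwise let $A^+$ be $A_j$ together with the next area, and let $p^\circ$ be the probability of that area. All areas of $G_j\setminus A^+$ have $p_i\le p^\circ$. Since $A^+$ violates (8), either $|A^+|>2^{j+h}/32$ or $|A^+|(1-2p^\circ)>2^j/4$. In both cases (10) gives $\sum_{G_j\setminus A^+}f_i=O(|A^+|)$. As $|A^+|p^\circ\le\sum_{A^+}p_i$, the claim follows.

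Combining these bounds with Lemma 8 gives
$$\mathrm{OPT}_a\le3\Sigma+\mathrm{OPT}_a/9+O(\mathrm{ALG}).\tag{11}$$

To bound $\Sigma$, number the areas so that $c_1\le\dots\le c_n$. Then $n_{c_i}\ge i$. We always have $\rho_L\le2p_{\max}$, since for $p_{\max}<\frac12$ the gambler's ruin formula gives $\rho_L\le p_{\max}/(1-p_{\max})$. Split the terms of $\Sigma$ into three sets.

- Terms with $i\le\mathrm{OPT}_a/(20p_{\max})$ sum to at most $\mathrm{OPT}_a/10$.
- Terms with $\rho_{c_i}\le\mathrm{OPT}_a/(10n)$ sum to at most $\mathrm{OPT}_a/10$.
- By (9), every other term is $O(\mathrm{ALG}\cdot\log\Lambda)/i$. The sum of $1/i$ over these terms is $O(\log\Lambda)$.

Thus $\Sigma\le\mathrm{OPT}_a/5+O(\log^2\Lambda)\,\mathrm{ALG}$, and (11) gives $\mathrm{OPT}_a=O(\log^2\Lambda)\,\mathrm{ALG}$. Finally, $\mathrm{OPT}_a\ge p_{\max}$ implies $\Lambda\le n+2$. ∎

## A Example

The following society has adaptivity gap $\Omega(\sqrt{\log n})$. It has $6D$ areas of type $(\frac13,n)$ and $4^D$ areas of type $(0,D)$. Areas of the first type are always free. Let $S_m$ be the sum of the first $m$ preferences among them.

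An adaptive planner flips areas of the first type until the lead is $D$, and then wins all areas of the second type. A path that ends on first reaching $D$ has $2^{-D}$ times the probability it would have with acceptance probability $\frac23$. With that probability, the walk reaches $D$ within $6D$ steps with probability $1-o(1)$ as $D\to\infty$. Hence $\mathrm{OPT}_a\ge(1-o(1))2^D$.

Now fix a permutation. Suppose the $j$th area of the second type is the first of its type to accept, and that $m$ areas of the first type precede it. Then $S_m\ge D+j-1$. For $D\le s\le m$,
$$\Pr(S_m=s)=2^{-s}\Pr(S_m=-s)=O(2^{-s}/\sqrt D).$$
Summing over $s$ and $j$ shows that some area of the second type accepts with probability $O(2^{-D}/\sqrt D)$. Thus $\mathrm{OPT}\le6D+O(2^D/\sqrt D)$, and the gap is $\Omega(\sqrt D)=\Omega(\sqrt{\log n})$.

## B Adaptive Spreading Strategy

We restrict the planner to a small set of moves and optimize over these by dynamic programming, extending the program of [10]. To show that little is lost, we simulate an optimal strategy while occasionally reporting an acceptance to it as a rejection. This barely changes the law of the simulated run. It gives the real run a surplus in the lead, which compensates for slightly different thresholds.

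*Proof of Theorem 3.* Constants may depend on $P$. We may assume that $n$ is large and $1/n\le\varepsilon<1$, since otherwise dynamic programming over all subsets is fast enough. Note that $\mathrm{OPT}_a\ge p_{\max}=\Omega(1)$. For a large constant $C$, set
$$\theta=\frac{\varepsilon}{C\ln n},\qquad j_0=\Big\lceil\big(C\ln n/\theta\big)^2\Big\rceil,\qquad\eta=1/j_0.$$

**The algorithm.** Starting at $a=1$, partition the positive integers into consecutive *bands* $[a,(1+\eta)a)$. Each integer at most $j_0$ forms a band by itself. A *list* consists of all areas with a given probability and with thresholds in a given band, sorted by threshold. There are $O(j_0\log n)=O(\varepsilon^{-2}\log^5n)$ lists.

Consider strategies that always schedule the first or last remaining area of some list. Their state consists of the lead and one interval per list. Dynamic programming finds the best such strategy within the claimed time. It suffices to exhibit a randomized one of value at least $(1-\varepsilon)\mathrm{OPT}_a$.

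**The simulation.** Run an optimal eager strategy on a virtual copy of the society. When it schedules a forced area from a list, schedule the first remaining real area of that list. When it flips an area with probability $1$, schedule the last remaining real area of that list.

Number the other virtual flips $j=1,2,\dots$, and put $\theta_j=\theta/\sqrt j$. If flip $j$ has probability $p$, proceed as follows.

- If $j>j_0$ and $p<\frac12$, then with probability $\eta$ we *skip*. No real area is scheduled, and we put $X'_j=0$. The virtual outcome $X_j\in\{-1,1\}$ is drawn privately, with $\Pr(X_j=1)=p-\theta_j$.
- If we do not skip, schedule the last remaining real area of the list, and let $X'_j$ be its preference. Put $X_j=X'_j$, except that a $1$ is changed to $-1$ with probability $\theta_j/p$.

In both cases $X_j=1$ with probability $p-\theta_j$. Each real list always has at least as many remaining areas as its virtual copy, so the simulation is well defined.

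**The surplus.** Let $\Delta_j=\sum_{i\le j}(X'_i-X_i)$. Let $N_j$ be the sum of $\max\{0,1-2p\}$ over the first $j$ numbered flips. For $j\le j_0$, we have $\Delta_j\ge0$.

For $j>j_0$, put $x=\theta\sqrt j\ge C\ln n$. The conditional means of the increments of $\Delta_j$ sum to at least $2x+\eta N_j-1$. Their conditional variances sum to at most $8x+\eta j\le8x+x^2/(C\ln n)^2$. Freedman's inequality [7] says that a martingale with bounded increments and total conditional variance at most $v$ deviates by $y$ with probability at most $2\exp(-\Omega(y^2/(v+y)))$. For large $C$, it gives
$$\Delta_j\ge\theta\sqrt j+\eta N_j$$
except with probability $n^{-4}$. By Azuma's inequality, with the same exceptional probability,
$$\sum_{i\le j}X_i\ge-N_j-O(\sqrt{j\ln n})\ge-N_j-\theta\sqrt j/\eta.$$

Let $J$ be the virtual lead at any moment when exactly $j$ numbered flips have occurred. Then $J\ge\sum_{i\le j}X_i$. So, with probability $1-O(n^{-3})$, the following holds throughout the run:
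$$\Delta_j\ge0,\qquad\text{and}\qquad\Delta_j\ge-\eta J\ \text{ if }j>j_0.\tag{12}$$

Assume (12). We show by induction that the real lead is at least $J+\Delta_j$. There are two kinds of real step.

*Case 1: the virtual area is forced to accept.* The eager strategy takes forced areas in non-decreasing order of threshold. Its $a$th forced area from a list therefore has threshold at least that of the $a$th area of the list. The latter is the area scheduled in the real run. The real lead is at least $J$, so the real area accepts.

*Case 2: the virtual area is flipped.* Let $c$ and $c'$ be the virtual and real thresholds, so $J>-c$. We claim that $J+\Delta_j>-c'$. This is clear if $c=c'$. Otherwise $c'>j_0$ and $c'>(1-\eta)c$. If $j\le j_0$, then $J\ge-j_0>-c'$. If $j>j_0$, then $J+\Delta_j\ge(1-\eta)J>-c'$. Thus the real area is not forced to reject, and its decision is at least its preference.

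This completes the induction. It also shows that, under (12), every virtual adopter that was not skipped is matched by a distinct real adopter.

**The value.** Compare the law of the virtual run with the true law of the eager strategy. Flip $j$ contributes a term of absolute value $O(\theta_j)$ to the logarithm of their likelihood ratio. Under the true law, this term has conditional mean at least $-O(\theta_j^2)$. Also $\sum_{j\le n}\theta_j^2=O(\theta^2\ln n)$.

By Azuma's inequality, for large $C$ the ratio is at least $1-\varepsilon/4$ outside an event of true probability $n^{-3}$. The expected number of virtual adopters is therefore at least $(1-\varepsilon/4)(\mathrm{OPT}_a-n^{-2})$. Skipped adopters account for at most an $\eta$ fraction of this expectation. Failure of (12) costs $O(n^{-2})$. Hence the real value is at least $(1-\varepsilon)\mathrm{OPT}_a$. ∎

## C Missing Proofs

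### C.1 Proof of Lemma 1

Run an optimal strategy on a private copy of the society. In the real society, apply the first eager rule whenever possible. Otherwise advance the copy by one step, say with area $i$. If the real area $i$ is unscheduled and free and has $p_i>0$, flip it and give its preference to the copy. In all other cases, draw the copy's preference privately. Stop when the copy has finished and the first rule does not apply.

Count an unscheduled area as having decision $0$. We claim that each real decision is always at least the corresponding decision in the copy. Suppose this holds before the copy schedules $i$, so that the real lead is at least the copy's lead.

- If the real area $i$ was already scheduled, then it accepted.
- If it is flipped now, then its copy is not forced to accept. The copy's decision is at most their common preference.
- Otherwise it would surely reject at the real lead, so its copy rejects.

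Forced real acceptances also preserve the claim. Hence the real strategy is eager and optimal.

For the second statement, call the largest lead so far the *record*. By induction, just before each flip every remaining threshold exceeds the record. A sequence of forced acceptances can therefore start only after a flip sets a new record, and each of its steps raises the record again. So the number of forced acceptances is at most the record. When $i$ is flipped, the record is below $c_i$. ∎

### C.2 Proof of Lemma 7

Discard the terms with $p_i=0$, and let $\tau$ be the first time that $S_j=D$. Put $w_i=4p_i(1-p_i)$ if $p_i<\frac12$, and $w_i=1$ otherwise. Let $W_j=w_1\cdots w_j$. The sequence $w_i$ is non-increasing and bounded by $4p_1$. We use two change-of-measure estimates.

**(a)** *Suppose an increasing event depends on the signs in an index set $J$ and has probability $a$ for fair signs. Then its probability is at least $a^2\prod_{i\in J}w_i$.*

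To see this, lower every $p_i>\frac12$ to $\frac12$, which can only reduce the probability. Then apply the Cauchy–Schwarz inequality together with the identity
$$\sum_{x\in\{-1,1\}^J}\frac{4^{-|J|}}{\Pr(x)}=\prod_{i\in J}\frac1{w_i}.$$

**(b)** *For every $k\le m$, we have $\Pr(k\le\tau\le m)\le\sqrt{W_k}$.*

Compare with the law in which every $p_i<\frac12$ is raised to $\frac12$. On the first $j$ signs, the density of the original law with respect to this one is
$$\sqrt{W_j}\,\exp\Big(-\sum_{i\le j}\lambda_i\xi_i\Big),\qquad\lambda_i=\max\Big\{0,\ \tfrac12\ln\frac{1-p_i}{p_i}\Big\}.$$
The $\lambda_i$ are non-negative and non-decreasing. On the event $\tau=j$, every suffix sum $\xi_i+\dots+\xi_j$ is positive. Summation by parts gives $\sum_{i\le j}\lambda_i\xi_i\ge0$, so the density is at most $\sqrt{W_j}$. Summing over $j\ge k$ proves (b).

**Choosing the time.** We find $k\le CD^2$, for an absolute integer constant $C$, such that
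$$\Pr(S_k\ge D)=\Omega\big(\rho/\log(2+p_1/\rho)\big).\tag{13}$$

Suppose first that $m\ge D^2$. By (a) and the central limit theorem, $\rho\ge\Pr(S_{D^2}\ge D)\ge a_0W_{D^2}$ for an absolute constant $a_0>0$. If $W_{D^2}\ge\frac12$, then $k=D^2$ satisfies (13). Otherwise, note that $W_{CD^2}\le(W_{D^2})^C$ whenever $CD^2\le m$. For large $C$, (b) then gives
$$\Pr(CD^2<\tau\le m)\le\rho/4.$$
This inequality is trivial if $m<D^2$, so we may assume it from now on.

Call $j$ *relevant* if $j\le\min\{m,CD^2\}$ and $W_j\ge(\rho/4)^2$. By (b), the time $\tau$ is relevant with probability at least $\rho/2$. Divide the relevant indices into intervals according to $\lfloor\log_2W_j\rfloor$. Since $W_j\le16p_1^2$ for $j\ge2$, there are $O(\log(2+p_1/\rho))$ intervals.

Let $k$ be the last index of the interval most likely to contain $\tau$. Given $\tau=j$ in this interval, (a) shows that $S_k-S_j\ge0$ with probability at least $\frac14W_k/W_j\ge\frac18$. This proves (13).

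**Avoiding $-D$.** Lemma 2 applies to the event $\{S_k\ge D,\ \min_{j\le k}S_j>-D\}$. Its probability is therefore at least its probability when the $k$ signs are put in uniformly random order.

In that order, condition on having $u$ positive and $d$ negative signs, with $u-d\ge D$. All such sequences are equally likely. If $d<D$, none of them touches $-D$. Otherwise, by the reflection principle, the fraction that touch $-D$ is
$$\binom{k}{d-D}\Big/\binom kd\le(d/u)^D\le(1-D/k)^D\le e^{-1/C}.$$
The event thus has probability at least $(1-e^{-1/C})\Pr(S_k\ge D)$. Together with (13), this proves the lemma. ∎
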